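# How Good Is the Equalizing Strategy in the Classical Search Game?

Claude

*Autonomous unpublished manuscript*

## Abstract

A hider occupies one of $n$ locations, and a searcher inspects locations in sequence until the hider is found. An inspection of location $i$ lasts $t_i$ time units and succeeds with probability $q_i$ if the hider is there. The payoff is the expected time to detection. The *equalizing* strategy hides in location $i$ with probability proportional to $t_i/q_i$. Numerical studies since 1978 have found it to be often optimal and never far from optimal. We prove that it always guarantees at least a fraction $\rho\approx0.8895$ of the value of the game, and that $\rho$ is the best possible constant. We also solve the game, for any $n$, when the search times are equal and every $q_i$ is at least $2/3$. In this case the equalizing strategy is optimal, and the searcher need only randomize the order of the first $n$ searches. The threshold $2/3$ cannot be lowered.

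## 1 Introduction

We study a zero-sum game in which a hider selects one of $n$ boxes and a searcher opens boxes in turn. Opening box $i$ takes time $t_i>0$ and, independently of earlier attempts, reveals a hider in that box with probability $q_i\in(0,1)$. The hider maximizes, and the searcher minimizes, the expected time to detection.

Against a known hiding distribution, the searcher's problem is solved by an index rule of Blackwell (reported in Matula, 1964). The game is much harder. Bram (1963) proves that optimal strategies exist when all search times are equal. Clarkson et al. (2021) prove this in general, and Clarkson and Lin (2024) give an iterative algorithm whose bounds converge to the value. Explicit solutions are scarce. Ruckle (1991) and Bui et al. (2023) solve the game when all detection probabilities are equal. For unequal detection probabilities, the solved families have two boxes (Roberts and Gittins, 1978; Ruckle, 1991).

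One hiding strategy appears throughout this literature. The *equalizing strategy* $\mathbf p_0$ chooses box $i$ with probability proportional to $t_i/q_i$, so all boxes are equally attractive for the first search. It is optimal if the hider may move between searches (Norris, 1962), but not always if the hider must stay put. Even so, Roberts and Gittins (1978) and Gittins and Roberts (1979) find numerically that it performs well. In the experiments of Clarkson et al. (2021), the 99th percentile of its shortfall from the value is at most 2.35% in every sampling scheme, and it is usually optimal when detection probabilities are high. These findings raise two questions. How much can the hider lose by playing $\mathbf p_0$? When does the hider lose nothing?

Our main result answers the first question exactly. Write $v^*$ for the value of the game, and $v(\mathbf p_0)$ for the expected time to detection that $\mathbf p_0$ guarantees. Theorem 12 gives an elementary function $L$ of the search times and detection probabilities such that, in every game,
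$$\rho\,v^*\le L\le v(\mathbf p_0)\le v^*,\qquad \rho\approx0.8895 .$$
Moreover, $\rho$ is the infimum of $v(\mathbf p_0)/v^*$, even over games with unit search times. Hence $\mathbf p_0$ can lose about 11%, several times what the experiments suggest, but never more. We know of no earlier published guarantee for $\mathbf p_0$ that is uniform over all games.

On the second question, Theorem 15 solves the game for both players under one explicit inequality on the data. With equal search times, the inequality holds whenever every $q_i\ge2/3$, and we show that this threshold is sharp. No arithmetic relation between the $q_i$ is needed.

The game belongs to the wider theory of search games, for which see Alpern and Gal (2003). Lidbetter (2025) surveys games played on boxes. Two of our tools come from scheduling and combinatorial optimization. Lemma 3 adapts the quadratic formula for the cost of Smith's rule (Smith, 1956; Queyranne, 1993), which Cole et al. (2011) write as a squared norm. The summation by parts in Theorem 15 is the greedy argument of Edmonds (1970), and Hellerstein and Lidbetter (2023) apply polymatroid methods to related finite search games. The new steps are to express the squared value as a maximal variance and to bound that variance sharply.

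Section 2 sets up the model. Section 3 locates every optimal hiding strategy and derives the variance formula. Section 4 determines the worst-case performance of $\mathbf p_0$, and Section 5 solves the game for high detection probabilities. Section 6 concludes.

## 2 Model and Preliminaries

For $i=1,\dots,n$, write
$$r_i\equiv1-q_i,\qquad \tau_i\equiv t_i/q_i,\qquad T\equiv\sum_{i=1}^n\tau_i ,$$
so that $\mathbf p_0=(\tau_1,\dots,\tau_n)/T$. Multiplying all search times by a constant multiplies all payoffs by that constant, so we may assume $T=1$ when convenient. We write $z_+\equiv\max(z,0)$.

A pure search strategy is an infinite sequence $\xi$ of boxes, and a mixed search strategy $\eta$ is a countably supported distribution on such sequences. For $k\ge0$, call the $(k+1)$th search of box $i$ *look* $(i,k)$, and write $c_{i,k}(\xi)$ for the time at which it ends. If the hider is in box $i$, the expected time to detection is
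$$V_i(\xi)=\sum_{k\ge0}q_ir_i^k\,c_{i,k}(\xi). \tag{1}$$
Write $V_i(\eta)$ for the mean of $V_i(\xi)$ under $\eta$. A hiding strategy $\mathbf p$ guarantees $v(\mathbf p)\equiv\inf_\xi\sum_ip_iV_i(\xi)$, and $v^*=\max_{\mathbf p}v(\mathbf p)$.

We describe hiding strategies relative to $\mathbf p_0$. For $\mathbf x\in(0,\infty)^n$, put
$$M(\mathbf x)\equiv\sum_i\tau_ix_i,\qquad p_i(\mathbf x)\equiv\frac{\tau_ix_i}{M(\mathbf x)} .$$
Thus $\mathbf x=(1,\dots,1)$ gives $\mathbf p_0$. Against $\mathbf p(\mathbf x)$, look $(i,k)$ finds the hider with probability $t_ix_ir_i^k/M(\mathbf x)$, and we call $x_ir_i^k$ its *index*. A *Gittins search sequence* against $\mathbf p=\mathbf p(\mathbf x)$ makes all the looks in nonincreasing order of index. Write $\mathcal C_{\mathbf p}$ for the set of these sequences.

We use the following known results.

**Proposition 1.**

1. (Matula, 1964; Ross, 1983.) If every $p_i>0$, the sequences attaining $v(\mathbf p)$ are exactly those in $\mathcal C_{\mathbf p}$.
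2. (Clarkson et al., 2021.) Both players have optimal strategies. If $\mathbf p^*$ and $\eta^*$ are optimal, then $\eta^*$ mixes only sequences in $\mathcal C_{\mathbf p^*}$, and $p_i^*>0$ and $V_i(\eta^*)=v^*$ for every $i$.

## 3 Properties of Optimal Hiding Strategies

This section expresses the value of the game through the variance of a sum with one term for each box.

### 3.1 A Second-Moment Formula

Let $Z$ be uniform on $(0,1)$, and let $U\equiv-\log Z$, which has mean and variance 1. For $r\in(0,1)$ and $x>0$, define
$$g(r,x)\equiv(1-r)\,\#\{k\ge0: xr^k>Z\},\qquad \theta(r)\equiv\frac{r\log(1/r)}{1-r},$$
and put $\theta(1)\equiv1$. All the random variables $g(r,x)$ are built from the same $Z$.

**Lemma 2.** For $x\in(0,1]$, the random variable $g=g(r,x)$ satisfies
$$E[g]=x,\qquad E[g^2]=x(1+r),\qquad \operatorname{Cov}(g,U)=x\big(\theta(r)+\log(1/x)\big).$$

**Proof.** The count $g/(1-r)$ exceeds $k$ with probability $xr^k$. Its first two moments are therefore $\sum_kxr^k=x/(1-r)$ and $\sum_k(2k+1)xr^k=x(1+r)/(1-r)^2$. Since $E[U\mathbf 1\{Z<s\}]=s(1+\log(1/s))$ for $s\le1$,
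$$E[gU]=(1-r)\sum_{k\ge0}xr^k\big(1+\log(1/x)+k\log(1/r)\big)=x\big(1+\log(1/x)+\theta(r)\big).\qquad\blacksquare$$

Write $F_{\mathbf x}(z)$ for the total duration of the looks whose index exceeds $z$. Then $F_{\mathbf x}$ is nonincreasing, and
$$F_{\mathbf x}(Z)=\sum_i\tau_i\,g(r_i,x_i),\qquad \int_0^\infty F_{\mathbf x}(z)\,dz=M(\mathbf x).$$

**Lemma 3.** For $\mathbf x\in(0,1]^n$,
$$2M(\mathbf x)\,v(\mathbf p(\mathbf x))=E\big[F_{\mathbf x}(Z)^2\big]+\sum_i\tau_it_ix_i. \tag{2}$$

**Proof.** Write $t_u$ and $s_u$ for the duration and index of look $u$. Under a Gittins search sequence, the later of two looks has the weakly smaller index. Hence
$$M(\mathbf x)\,v(\mathbf p(\mathbf x))=\sum_ut_u^2s_u+\sum_{u'\text{ before }u}t_ut_{u'}\min(s_u,s_{u'}).$$
On the other hand, $E[F_{\mathbf x}(Z)^2]=\sum_{u,u'}t_ut_{u'}\min(s_u,s_{u'})$, where the sum runs over all ordered pairs. The result follows because $\sum_ut_u^2s_u=\sum_i\tau_it_ix_i$. $\blacksquare$

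### 3.2 The Value as a Maximal Variance

Clarkson and Lin (2024, Proposition 8) bound each optimal hiding probability away from zero. The next result gives upper and lower bounds that differ only by a factor $r_i$.

**Proposition 4.** Every optimal hiding strategy $\mathbf p^*$ satisfies $r_i\tau_i\le v^*p_i^*\le\tau_i$ for $i=1,\dots,n$.

**Proof.** Put $x_i\equiv v^*p_i^*/\tau_i$, so $\mathbf p^*=\mathbf p(\mathbf x)$ and $M(\mathbf x)=v^*$. We must show that $r_i\le x_i\le1$. Write $F\equiv F_{\mathbf x}$, and let $\xi\in\mathcal C_{\mathbf p^*}$.

For $z<x_ir_i^k$ we have $c_{i,k}(\xi)\le F(z)$. By (1),
$$x_iV_i(\xi)=\sum_{k\ge0}(x_ir_i^k-x_ir_i^{k+1})\,c_{i,k}(\xi)\le\int_0^{x_i}F(z)\,dz\le v^* .$$
Averaging over an optimal search strategy and using Proposition 1 gives $x_iv^*\le v^*$. Thus every $x_i\le1$, and so $\int_0^1F=v^*$.

For $z\ge x_ir_i^k$ we have $c_{i,k}(\xi)\ge F(z)+t_i$. Hence
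$$\frac{x_i}{r_i}V_i(\xi)=\sum_{k\ge0}(x_ir_i^{k-1}-x_ir_i^{k})\,c_{i,k}(\xi)\ge\int_0^{x_i/r_i}\big(F(z)+t_i\big)\,dz .$$
Suppose $x_i<r_i$. Since $F$ is nonincreasing, its average over $(0,x_i/r_i)$ is at least its average $v^*$ over $(0,1)$. Then $V_i(\xi)\ge v^*+t_i$ for every $\xi\in\mathcal C_{\mathbf p^*}$, contradicting Proposition 1. $\blacksquare$

**Theorem 5.** The value of the game satisfies
$$(v^*)^2=\max_{\mathbf x\in\prod_i[r_i,1]}\Big\{\operatorname{Var}\Big(\sum_i\tau_i\,g(r_i,x_i)\Big)+\sum_i\tau_it_ix_i\Big\}. \tag{3}$$

**Proof.** By Lemmas 2 and 3, the expression in braces equals $2M(\mathbf x)v(\mathbf p(\mathbf x))-M(\mathbf x)^2$. This is at most $v(\mathbf p(\mathbf x))^2\le(v^*)^2$. Equality holds at $x_i=v^*p_i^*/\tau_i$, which is feasible by Proposition 4. $\blacksquare$

## 4 Worst-Case Performance of the Equalizing Strategy

We first bound $v(\mathbf p_0)$ from below. We then describe the games in which $\mathbf p_0$ does worst, and use Theorem 5 to show that no game is worse.

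### 4.1 A Lower Bound for the Hider

Write $\theta_i\equiv\theta(r_i)$. In the terminology of Clarkson et al. (2021), $\theta_i/r_i$ is the ratio of the future benefit of box $i$ to its immediate benefit. The following lemma is proved in Appendix A.

**Lemma 6.** The function $\theta$ is increasing and maps $(0,1)$ onto $(0,1)$. With $\theta=\theta(r)$,
$$\theta\ge\frac{2r}{1+r}\qquad\text{and}\qquad \theta^2\le r\le\theta^2+\frac{\theta(1-\theta)^2}{3}.$$

Define
$$a\equiv\sum_i\tau_i\theta_i,\qquad \delta\equiv\sum_i\tau_it_i,\qquad L\equiv\frac{T^2+a^2+\delta}{2T}. \tag{4}$$

**Lemma 7.** In every game, $v(\mathbf p_0)\ge L$.

**Proof.** By Lemma 2, $F\equiv\sum_i\tau_ig(r_i,1)$ has mean $T$, and its covariance with $U$ is $a$. The Cauchy–Schwarz inequality gives $E[F^2]\ge T^2+a^2$. Now apply (2). $\blacksquare$

### 4.2 The Extremal Games

The worst games have one box in which detection is very unlikely and many in which it is almost certain.

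**Example 8.** Fix $\alpha\in(0,1)$, $\beta\equiv1-\alpha$ and $y\in(0,1]$. For large $m$, take $m+1$ boxes with common search time $\beta/m$. The first box has detection probability $\beta/(\alpha m)$, and the others have detection probability $1-1/m$. Then $\tau_1=\alpha$ and $\tau_2+\dots+\tau_{m+1}\to\beta$ as $m\to\infty$. Take $\mathbf x=(1,y,\dots,y)$.

By Lemma 2, $E[(g(r,1)-U)^2]=r-2\theta(r)+1$, which tends to 0 as $r\to1$. Also, $g(r,y)-(1-r)\mathbf 1\{Z<y\}=g(r,yr)$, whose second moment tends to 0 as $r\to0$. Hence $F_{\mathbf x}(Z)\to\alpha U+\beta\mathbf 1\{Z<y\}$ in mean square. The last term of (2) tends to 0, so
$$v(\mathbf p(\mathbf x))\to\frac{2\alpha^2+2\alpha\beta y\,(1+\log(1/y))+\beta^2y}{2(\alpha+\beta y)}. \tag{5}$$
Setting $y=1$ gives $v(\mathbf p_0)\to(1+\alpha^2)/2$.

We now choose the parameters. For $h\in(\log2,1)$, put
$$y\equiv e^{-h},\quad \epsilon\equiv1-h,\quad \alpha\equiv\frac{1/2-y}{1/2-y+\epsilon},\quad \beta\equiv1-\alpha,\quad w\equiv\alpha+\beta y. \tag{6}$$
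Then $\beta-2\alpha\epsilon=2\beta y$. The numerator in (5) is therefore $2w^2$, and the limit in (5) is $w$.

Appendix B shows that the equation
$$4\alpha w^2=(1+\alpha^2)\big[2\alpha(1-y)+\beta y(2h-1)\big] \tag{7}$$
has a root $h\in(0.8970,0.8971)$. Fix such a root, and let $y,\epsilon,\alpha,\beta,w$ henceforth denote the corresponding constants. Define
$$\rho\equiv\frac{1+\alpha^2}{2w}\approx0.8895,\qquad \gamma\equiv\frac w\rho,\qquad Q(z)\equiv z^2+2z(1-z)y+\Big(\frac{1-z}2-\epsilon z\Big)^2. \tag{8}$$
The next lemma, also proved in Appendix B, collects what we need about these constants.

**Lemma 9.** We have $\gamma\ge0.77$, $2y-\epsilon\ge0.71$ and $1-y-hy\ge1/5$. Moreover, for $z\in[0,1]$,
$$Q(z)+\tfrac15z(1-z)(1-3z)_+\le\gamma(1+z^2)-w^2. \tag{9}$$

### 4.3 An Upper Bound on the Value

In Example 8, each term $g(r_i,x_i)$ is close either to $U$ or to an indicator. In a general game, we split each term into a multiple of $U$ and a remainder. We then compare the remainder's contribution to (3) with that of an indicator.

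Consider one box with overlook probability $r$, and let $x\in[r,1]$. Write $\theta=\theta(r)$, $\bar\theta\equiv1-\theta$ and $d\equiv1-x$, and define
$$R\equiv\frac{g(r,x)-\theta U}{\bar\theta},\qquad C\equiv\operatorname{Cov}(R,U),\qquad S\equiv\operatorname{Var}(R).$$

**Lemma 10.** The following inequalities hold.

1. $S\le x(d+\theta/3)$.
2. $C\le y-\epsilon x-\theta/5$.
3. $C\le d-2\theta d^2$.

**Proof.** Write $\ell\equiv\log(1/x)$ and $\vartheta\equiv\theta(x)$, so that $x\ell=d\vartheta$. By Lemma 2,
$$\bar\theta^2S=x(1+r)-x^2-2\theta x(\theta+\ell)+\theta^2=x(r-\theta^2)+d\,(x+\theta^2-2\theta\vartheta).$$
By Lemma 6, the first term on the right is at most $x\theta\bar\theta^2/3$. Since $r\le x$, Lemma 6 also gives $\theta\le\vartheta$ and $2x\le(1+x)\vartheta$. Hence $\theta d+2x\le2\vartheta$, and
$$x+\theta^2-2\theta\vartheta=\bar\theta^2x+\theta(\theta d+2x-2\vartheta)\le\bar\theta^2x .$$
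This proves part 1.

By Lemma 2, $\bar\theta C=x(\theta+\ell)-\theta$. Using $1+u\le e^u$,
$$\bar\theta(C+\epsilon x)=x(1+\ell-h\bar\theta)-\theta\le e^{-h\bar\theta}-\theta .$$
Therefore
$$C+\epsilon x\le1-\int_0^he^{-\bar\theta u}\,du\le1-\int_0^he^{-u}(1+\theta u)\,du=y-\theta(1-y-hy),$$
and part 2 follows from Lemma 9.

Finally, $C=d-(d-x\ell)/\bar\theta$. Here $d-x\ell=\sum_{k\ge2}d^k/(k(k-1))\ge d^2/2$ and $1/\bar\theta\ge4\theta$, which gives part 3. $\blacksquare$

The next lemma combines these bounds. Its third term will pay for the sum $\sum_i\tau_it_ix_i$ in (3), which matters when some searches are long.

**Lemma 11.** Let $a\in(0,1)$, $b\equiv1-a$ and $\Lambda\equiv2ay+(b-2a\epsilon)^2/(4b)$. Then
$$2aC+bS+(2a+\bar\theta)(x-0.77)_+\le\Lambda+\tfrac15\theta\,(b-2a)_+. \tag{10}$$

**Proof.** There are two cases. First, suppose $x\le0.77$. Apply parts 1 and 2 of Lemma 10, and then maximize over $x$:
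$$\begin{aligned}
2aC+bS&\le2ay-\frac{2a\theta}5+x\Big(b-2a\epsilon+\frac{b\theta}3\Big)-bx^2\\
&\le2ay-\frac{2a\theta}5+\frac{(b-2a\epsilon+b\theta/3)^2}{4b}\\
&=\Lambda-\frac{2a\theta}5+\frac{\theta(b-2a\epsilon)}6+\frac{b\theta^2}{36}.
\end{aligned}$$
Since $1/6+1/36<1/5$, this is at most $\Lambda+\theta(b-2a)/5$.

Second, suppose $x>0.77$, so $0\le d<0.23$. By Lemma 9,
$$\Lambda\ge(2y-\epsilon)a+b/4\ge0.71a+b/4 .$$
By parts 1 and 3 of Lemma 10, the left side of (10) is at most $f(\theta)$, where
$$f(s)\equiv2a(d-2sd^2)+b(1-d)(d+s/3)+(2a+1-s)(0.23-d).$$
As $f$ is affine, it suffices to show that $f(0)\le\Lambda$ and $f(1)\le\Lambda+(b-2a)_+/5$. For the first inequality,
$$f(0)=0.69a+0.23b-ad-bd^2\le\Lambda .$$
For the second, put $\kappa\equiv1/12+2d/3-d^2$, and note that $0<\kappa\le7/36<1/5$. Then
$$f(1)=0.71a+b/4+\kappa b-a\big(1/4+4d^2\big).$$
Since $1/4+4d^2-2\kappa=6(d-1/9)^2+1/108>0$, we obtain $f(1)\le\Lambda+\kappa(b-2a)$, as required. $\blacksquare$

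We can now prove the main theorem.

**Theorem 12.** For every $n$, all search times and all detection probabilities,
$$\rho\,v^*\le L\le v(\mathbf p_0)\le v^*,$$
where $L$ is given by (4) and $\rho\approx0.8895$ by (8). The infimum of $v(\mathbf p_0)/v^*$ over all games equals $\rho$, as does its infimum over games with unit search times.

**Proof.** Assume $T=1$. Take $a$ and $\delta$ from (4), and put $b\equiv1-a=\sum_i\tau_i\bar\theta_i$. Let $\mathbf x$ attain the maximum in (3), and write $R_i,C_i,S_i$ for the quantities $R,C,S$ associated with $(r_i,x_i)$. Then
$$F_{\mathbf x}(Z)=aU+\sum_i\tau_i\bar\theta_iR_i .$$
By the Cauchy–Schwarz inequality, the last sum has variance at most $b\sum_i\tau_i\bar\theta_iS_i$. Hence
$$\operatorname{Var}F_{\mathbf x}(Z)\le a^2+\sum_i\tau_i\bar\theta_i\,(2aC_i+bS_i). \tag{11}$$

By Lemma 6, $q_i\le1-\theta_i^2=\bar\theta_i(2\theta_i+\bar\theta_i)$. Since $\tau_i\theta_i\le a$ and $\tau_i\le1$, it follows that $t_i=\tau_iq_i\le\bar\theta_i(2a+\bar\theta_i)$. Also $x_i\le\gamma+(x_i-0.77)_+$ by Lemma 9. Therefore
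$$\sum_i\tau_it_ix_i\le\gamma\delta+\sum_i\tau_i\bar\theta_i\,(2a+\bar\theta_i)(x_i-0.77)_+. \tag{12}$$

Adding (11) and (12), and applying Theorem 5 and Lemma 11, gives
$$(v^*)^2\le a^2+b\Lambda+\gamma\delta+\tfrac15(1-3a)_+\sum_i\tau_i\theta_i\bar\theta_i .$$
Now $a^2+b\Lambda=Q(a)$. Further, $\sum_i\tau_i\theta_i\bar\theta_i=a-\sum_i\tau_i\theta_i^2\le a(1-a)$. By (9),
$$(v^*)^2\le\gamma(1+a^2+\delta)-w^2=2\gamma L-w^2\le(\gamma L/w)^2=(L/\rho)^2 .$$
Together with Lemma 7, this proves the inequalities.

In Example 8 with the parameters (6), $v(\mathbf p_0)\to(1+\alpha^2)/2$, while $v^*\ge v(\mathbf p(\mathbf x))\to w$. Thus $v(\mathbf p_0)/v^*\to\rho$. These games have equal search times, which can be rescaled to 1. $\blacksquare$

In the extremal games, $\mathbf p_0$ uses the box with the low detection probability about 47% of the time. The better strategy $\mathbf p(\mathbf x)$ uses it about 69% of the time.

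### 4.4 Two-Box Games

For two boxes, the exact constant is larger and the proof is shorter. Define
$$\rho_2\equiv\inf\frac{(1-\tau_1\tau_2)(\tau_1+\tau_2x)}{\tau_1^2+\tau_2x\,(1+\tau_1\log(1/x))},$$
where the infimum is over $x\in(0,1]$ and $\tau_1,\tau_2>0$ with $\tau_1+\tau_2=1$. Taking $x=1$ shows that $\rho_2\le1$. Numerically, $\rho_2\approx0.9416$.

**Proposition 13.** The infimum of $v(\mathbf p_0)/v^*$ over two-box games is $\rho_2$.

**Proof.** Assume $T=1$, and label the boxes so that $\mathbf p(1,x)$ is optimal for some $x\in(0,1]$. Put
$$H(s)\equiv q_1q_2\sum_{k,l\ge0}\min(sr_1^k,r_2^l).$$
Then $E[g(r_1,1)g(r_2,x)]=xH(1/x)$, so (2) gives
$$v(\mathbf p(1,x))=\frac{\tau_1^2+\tau_2^2x+\tau_1\tau_2\,xH(1/x)}{\tau_1+\tau_2x}. \tag{13}$$
The function $H$ is concave. Its right derivative at $s$ is the sum of $q_1q_2r_1^k$ over pairs $(k,l)$ with $r_1^k<r_2^l/s$, which is at most $\sum_lq_2r_2^l/s=1/s$. Hence $H(1/x)\le H(1)+\log(1/x)$.

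Put $c\equiv H(1)-1$. This is the covariance of two nonincreasing functions of $Z$, so $c\ge0$. By (13), and because $x\le\tau_1+\tau_2x$,
$$v(\mathbf p_0)=1-\tau_1\tau_2+\tau_1\tau_2c,\qquad v^*\le\frac{\tau_1^2+\tau_2x\,(1+\tau_1\log(1/x))}{\tau_1+\tau_2x}+\tau_1\tau_2c .$$
Thus $\rho_2v^*\le v(\mathbf p_0)$.

Conversely, fix $\tau_1,\tau_2$, and let $q_1\to0$ and $q_2\to1$. As in Example 8, $xH(1/x)\to x(1+\log(1/x))$ for each $x\in(0,1]$. By (13), $v(\mathbf p_0)/v(\mathbf p(1,x))$ tends to the ratio in the definition of $\rho_2$. $\blacksquare$

## 5 Optimality of the Equalizing Strategy

Every $\xi\in\mathcal C_{\mathbf p_0}$ begins by searching each box once, since the looks $(i,0)$ have index 1 and all other looks have smaller indices. Call these $n$ searches the *first round*. For a permutation $\sigma$ of the boxes, write $\xi^\sigma$ for the sequence that makes its first round in the order $\sigma$ and then agrees with $\xi$. Each $\xi^\sigma$ belongs to $\mathcal C_{\mathbf p_0}$.

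For a nonempty set $I$ of boxes, write $\tau(I)\equiv\sum_{i\in I}\tau_i$. A subscript $I$ denotes an average over $I$ with weights $\tau_i/\tau(I)$. For example, $r_I\equiv\sum_{i\in I}\tau_ir_i/\tau(I)$. The next lemma measures the effect of searching a set of boxes first.

**Lemma 14.** Assume $T=1$, and let the nonempty sets $I$ and $J$ partition the boxes. If the first round of $\xi\in\mathcal C_{\mathbf p_0}$ searches all of $I$ before any of $J$, then
$$2\big(V_I(\xi)-V_J(\xi)\big)\le r_I(1+2q_J)-1+t_I-t_J .$$

**Proof.** Write $g_i\equiv g(r_i,1)$. For $i\ne j$, let $D_{ij}$ be the sum of $q_iq_jr_i^k$ over the pairs $(k,l)$ such that look $(j,l)$ precedes look $(i,k)$. By (1), and because the later of two looks has the weakly smaller index,
$$V_i(\xi)=\tau_i+\sum_{j\ne i}\tau_jD_{ij},\qquad D_{ij}+D_{ji}=q_iq_j\sum_{k,l}\min(r_i^k,r_j^l)=E[g_ig_j]. \tag{14}$$
Let $D$ be the average of $D_{ji}$ over $i\in I$ and $j\in J$, with weights proportional to $\tau_i\tau_j$. By Lemma 2, $2\tau_i=\tau_iE[g_i^2]+t_i$. Averaging (14) over $I$ and over $J$ therefore gives
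$$\begin{aligned}
2V_I(\xi)&=\tau(I)E[g_I^2]+t_I+2\tau(J)\big(E[g_Ig_J]-D\big),\\
2V_J(\xi)&=\tau(J)E[g_J^2]+t_J+2\tau(I)D .
\end{aligned}$$
Since $\tau(I)+\tau(J)=1$, subtraction yields
$$2\big(V_I(\xi)-V_J(\xi)\big)=E[g_I^2]-\tau(J)E\big[(g_I-g_J)^2\big]-2D+t_I-t_J. \tag{15}$$
By convexity and Lemma 2, $E[g_I^2]\le1+r_I$.

It remains to bound $D$. Fix $i\in I$ and $j\in J$, and let $n_k$ be the number of searches of box $j$ made before look $(i,k)$. Then $D_{ji}=q_i\sum_{k\ge0}r_j^{n_k}$, and $n_0=0$. For $k\ge1$, we have $n_k\ge1$, and look $(j,n_k-1)$ precedes look $(i,k)$. Hence $r_j^{n_k}\ge r_jr_i^k$, and
$$D_{ji}\ge q_i+r_jr_i=1-r_iq_j .$$
Thus $D\ge1-r_Iq_J$, and the result follows from (15). $\blacksquare$

In the following theorem, the subscripts $\max$ and $\min$ denote extremes over all boxes.

**Theorem 15.** Suppose that
$$(1-q_{\min})(1+2q_{\max})+\frac{t_{\max}-t_{\min}}T\le1. \tag{16}$$
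Then $\mathbf p_0$ is optimal for the hider, and
$$v^*=\frac1T\Big(\sum_i\tau_i^2+\sum_{i<j}t_it_j\sum_{k,l\ge0}\min(r_i^k,r_j^l)\Big). \tag{17}$$
Moreover, for any fixed $\xi\in\mathcal C_{\mathbf p_0}$, some mixture of at most $n$ of the sequences $\xi^\sigma$ is optimal for the searcher. In particular, these conclusions hold if the search times are equal and every $q_i\ge2/3$.

**Proof.** Assume $T=1$. Let $\mathbf p$ be any hiding strategy, put $x_i\equiv p_i/\tau_i$, and let $\sigma$ list the boxes in nonincreasing order of $x_i$. Write $I_k\equiv\{\sigma(1),\dots,\sigma(k)\}$ and
$$\Delta_k\equiv\sum_{i\in I_k}\tau_i\big(V_i(\xi^\sigma)-v(\mathbf p_0)\big).$$
Since $\xi^\sigma\in\mathcal C_{\mathbf p_0}$, we have $\Delta_n=0$. For $k<n$, Lemma 14 and (16) show that the average of $V_i(\xi^\sigma)$ over $I_k$ is at most its average over the other boxes. It is therefore at most the overall average $v(\mathbf p_0)$, so $\Delta_k\le0$. Summation by parts gives
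$$\sum_ip_iV_i(\xi^\sigma)-v(\mathbf p_0)=\sum_{k=1}^{n-1}\big(x_{\sigma(k)}-x_{\sigma(k+1)}\big)\Delta_k\le0 .$$

It follows that the $n\times n!$ matrix game in which the searcher chooses among the $\xi^\sigma$ has value at most $v(\mathbf p_0)$. That game has $n$ rows, so the searcher has an optimal strategy $\eta$ using at most $n$ columns. Then $V_i(\eta)\le v(\mathbf p_0)$ for every $i$, so $\mathbf p_0$ and $\eta$ are optimal in the full game.

Formula (17) is (2) with $\mathbf x=(1,\dots,1)$. For the last statement, $q_{\min}\ge2/3$ implies $(1-q_{\min})(1+2q_{\max})\le1$. $\blacksquare$

The searcher's mixture can be constructed directly. By (1), a random first round is optimal exactly when the expected time at which it finishes box $i$ equals
$$\frac{v^*}{q_i}-\sum_{k\ge1}r_i^k\,c_{i,k}(\xi),\qquad i=1,\dots,n .$$
Theorem 15 shows that these expected completion times are achievable. Given such a vector, the algorithm of Hoeksma et al. (2016) finds a suitable mixture of at most $n$ orders in $O(n^2)$ arithmetic operations.

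Condition (16) also allows unequal search times. Since $T\ge nt_{\min}$, it holds whenever $q_{\min}>2/3$ and $n\ge(t_{\max}/t_{\min}-1)/(3q_{\min}-2)$.

With equal search times, (16) covers detection probabilities anywhere in $[2/3,1)$, or in a short enough interval around any $q>1/2$. Neither $2/3$ nor $1/2$ can be lowered.

**Example 16.** All search times in this example equal 1.

First, fix $q<2/3$ and put $r\equiv1-q$. Take box 1 with $q_1=1-1/m$, together with $m$ boxes of detection probability $q$. For any $\xi\in\mathcal C_{\mathbf p_0}$ and $j\ne1$, the first look in box 1 after look $(j,l)$ has index at most $\min(r_1,r^l)$ when $l\ge1$. Hence
$$D_{1j}\le q+q\sum_{l\ge1}\min(1/m,\,r^l)\to q\qquad\text{as }m\to\infty .$$
By (14), $V_1(\xi)/T\le q+o(1)$, uniformly in $\xi$. On the other hand, (2) gives $v(\mathbf p_0)/T\to1-q/2>q$. For large $m$, every $\xi\in\mathcal C_{\mathbf p_0}$ therefore has $V_1(\xi)<v(\mathbf p_0)$. By Proposition 1, $\mathbf p_0$ is not optimal.

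Second, take two boxes with $q_1=q<1/2$ and $q_2$ slightly below $q$. After its first round, each $\xi\in\mathcal C_{\mathbf p_0}$ continues $2,1,2,1,\dots$ for a number of searches that tends to infinity as $q_2\uparrow q$. The times $c_{i,k}(\xi)$ are uniformly $O(k+1)$, so we may pass to the limit in (1). Then $V_1(\xi)-V_2(\xi)$ tends to $1-2q$ if box 1 is searched first, and to 1 otherwise. Both limits are positive, so by Proposition 1, $\mathbf p_0$ is not optimal when $q_2$ is close enough to $q$.

Theorem 15 also clarifies a result of Roberts and Gittins (1978) on two boxes with unit search times and $r_1^m=r_2^{m+1}$. It is usually quoted as saying that $\mathbf p_0$ is optimal if and only if $m\le12$. The "only if" part must be read as a statement about some choice of detection probabilities, because $\mathbf p_0$ is optimal for every $m$ once $q_1,q_2\ge2/3$.

## 6 Conclusion

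The equalizing strategy loses at most about 11% of the value in any game, and we have determined this worst case exactly. The same constant controls how far the elementary formula (4) can fall below the value. When the search times are equal and all detection probabilities are at least $2/3$, the equalizing strategy loses nothing, and the searcher can play deterministically after the first round.

Two questions remain open. The first is the exact worst case for each fixed $n\ge3$. The second is whether another closed-form hiding strategy has a much better guarantee. Proposition 4 suggests hiding in box $i$ with probability proportional to $t_i/q_i-t_i/2$, the midpoint of the interval that contains $v^*p_i^*$. By (5), this strategy secures about 99.5% of the value in the extremal games, but we have not determined its own worst case.

## Appendix A: Proof of Lemma 6

Put $\mu\equiv\int_0^1r^z\,dz=(1-r)/\log(1/r)$, so $\theta=r/\mu$. Then $1/\theta=\int_0^1r^{z-1}\,dz$ decreases continuously from $\infty$ to 1 as $r$ increases from 0 to 1. This proves the first statement.

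Write $s\equiv\sqrt r$. Jensen's inequality gives $\mu\ge s$, so $\theta^2\le r$. Simpson's rule overestimates the integral of a function with a positive fourth derivative, which gives the classical bound
$$\mu\le\nu\equiv\frac{1+4s+s^2}6\le\frac{1+r}2 .$$
Hence $\theta\ge s^2/\nu\ge2r/(1+r)$.

Finally, $\phi(z)\equiv z^2+z(1-z)^2/3=(z+z^2+z^3)/3$ is increasing, so it suffices to show that $\phi(s^2/\nu)\ge s^2$. We have
$$\phi(s^2/\nu)-s^2=\frac{s^2}{3\nu^3}\big[(\nu-s^2)^2-3\nu(\nu^2-s^2)\big].$$
Since $\nu-s^2=(1-s)(1+5s)/6$ and $\nu^2-s^2=(1-s)^2(1+10s+s^2)/36$, the expression in brackets equals
$$\frac{(1-s)^2\,(1+6s+8s^2-14s^3-s^4)}{72}.$$
This is nonnegative for $s\in[0,1]$, because $14s^3\le6s+8s^2$ and $s^4\le1$. $\blacksquare$

## Appendix B: The Constant $\rho$ and the Proof of Lemma 9

Evaluating (6) and (7) gives the following values, rounded to six decimal places.

| $h$ | $y$ | $\alpha$ | $w$ | Left side of (7) | Right side of (7) |
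|---|---|---|---|---|---|
| 0.8970 | 0.407791 | 0.472360 | 0.687527 | 0.893125 | 0.893264 |
| 0.8971 | 0.407750 | 0.472712 | 0.687714 | 0.894278 | 0.893957 |

By continuity, (7) has a root between these two values of $h$. Since $y$ decreases and $\alpha$ increases with $h$, any such root satisfies
$$0.40775\le y\le0.40780,\qquad 0.47235\le\alpha\le0.47272,\qquad 0.6874\le w\le0.6878 .$$
For $\alpha$ and $y$ in these ranges, $(1+\alpha^2)/(2\alpha+2(1-\alpha)y)$ decreases in each variable, so $0.88947\le\rho\le0.88954$. The same ranges give
$$\gamma=\frac{2w^2}{1+\alpha^2}>0.772,\qquad 2y-\epsilon>0.712,\qquad 1-y-hy>0.226 .$$

It remains to prove (9). Since $\beta/2-\epsilon\alpha=\beta y$, we have $Q(\alpha)=w^2$ and
$$Q'(\alpha)=2\alpha(1-y)+\beta y(2h-1)=2\gamma\alpha,$$
where the last equality is (7). The quadratic $\gamma(1+z^2)-w^2-Q(z)$ therefore has a double root at $\alpha$, so it equals $K(z-\alpha)^2$ for some $K$. Setting $z=0$ gives
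$$K=\frac{\gamma-w^2-1/4}{\alpha^2}\ge\frac{0.77-0.4731-0.25}{0.2235}>\frac15 .$$
This proves (9) for $z\ge1/3$. For $z\le1/3$, since $\alpha>0.47$, it suffices to show that
$$P(z)\equiv(0.47-z)^2-z(1-z)(1-3z)=0.2209-1.94z+5z^2-3z^3$$
is nonnegative. The polynomial $P$ is convex on $[0,1/3]$, with $P(1/4)=0.001525$ and $P'(1/4)=-0.0025$. It lies above its tangent at $1/4$, so $P(z)\ge0.001525-0.0025/12>0$ on this interval. $\blacksquare$
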